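# Every Learner Has Curvature at Least One over Its Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions and the target-response Jacobian $J$ assume an invertible Hessian, and they describe a solution that is followed locally. For a nonconvex model, the curvature may be tiny, and a distant competitor may win when the data change. We prove that randomness in training controls both dangers at the global optimum. Let $\kappa$ be the largest constant such that every model exceeds the minimum of the training objective by at least $\kappa/2$ times its squared distance from the fitted values. Under Gaussian target noise, we express the exact law of $\kappa$ through the determinant of a target-response Jacobian. It follows that $\kappa\ge\delta/(30\,\mathrm{df}^\star)$ with probability at least $1-\delta$, where $\mathrm{df}^\star$ is the largest number of degrees of freedom at or above the actual noise level. The bound needs no convexity or smoothness, contains no dimension, and is sharp up to the constant. A second theorem drops the noise model: for any bounded loss and i.i.d. data, the generalisation gap replaces the degrees of freedom, and distance is measured on the test distribution. This makes the stability theorem of Caponnetto and Rakhlin quantitative and extends it to all Glivenko–Cantelli classes. Finally, for smooth networks with weight decay towards a Gaussian initialisation, $J$ and influence predict global refits to second order on every dataset, with no assumption on the Hessian.

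## 1 Introduction

This paper studies the global growth inequality

$$
\mathcal L(f)-\mathcal L(\hat f)\;\ge\;\frac\kappa2\sum_{j=1}^N\bigl(f(x_j)-\hat f(x_j)\bigr)^2\qquad\text{for every model } f, \tag{1}
$$

where $\hat f$ minimises a training objective $\mathcal L$. Near $\hat f$, it is a lower bound on curvature. Far from $\hat f$, it says that no very different model is almost as good. Training-data attribution needs the first property for its derivatives to be bounded, and the second for them to describe retraining.

Geertsema and Geertsema (2026) study the target-response Jacobian $J=\partial\hat{\mathbf y}/\partial\mathbf y$. For canonical-link losses they show that sample-weight influence is $\mathcal I=J\operatorname{diag}(r)$, with $r$ the residuals. They assume an invertible Hessian, define refits by local continuation, and leave open what holds for finite changes. Strong convexity would supply (1), but neural networks, sparse regression and low-rank models are not convex.

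We show that convexity is unnecessary. If the targets carry Gaussian noise, the best constant in (1) satisfies

$$
\mathbb P(\kappa<\alpha)\;\le\;30\,\alpha\,\mathrm{df}^\star\qquad\text{for all }\alpha>0 \tag{2}
$$

(Theorem 3.6). The degrees of freedom measure only the average response of each fitted value to its own target. By (2), that one average controls the worst-case response to every target change, of any size, at once.

The proof starts from the identity $\mathcal I=J\operatorname{diag}(r)$. It says that lowering all weights and pushing the targets along their residuals cancel to first order. For squared error, they cancel exactly as far as the weights $1-\kappa$, and no further. The event $\kappa\ge\alpha$ is therefore the image of a monotone map, and a change of variables gives its probability (Theorem 3.4). The formula also shows that (2) is sharp. For every class of binary classifiers with Gaussian width much larger than $\sqrt N$, fitted to pure noise, $\kappa\cdot\mathrm{df}^\star$ is approximately a standard exponential variable (Proposition 3.7).

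The phenomenon does not depend on Gaussian targets. For any bounded loss, random sampling alone gives a version of (1) on the test distribution (Theorem 5.1). A minimiser with generalisation gap $\gamma\ge N^{-1/2}$ is consequently stable when $o(\gamma^{-2})$ random points are resampled. If $\gamma$ bounds the gap over the whole class, it is also stable when an adversary changes $o(\gamma^{-1})$ points.

As an application, Section 6 uses the initialisation of a network as the source of noise. On every dataset, it bounds the error of $J$ and influence against global refits by a multiple of $(k/N)^2$, for changes of total size $k$.

## 2 Related work

**Table 1.** Results that separate an optimum from its competitors.

| Source | Setting | Conclusion |
|---|---|---|
| *Panel A. Linear perturbations* | | |
| Drusvyatskiy et al. (2016) | Semialgebraic objectives | Generic quadratic growth, no constant |
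| Beier and Vöcking (2006) | Binary vectors | Gap to the runner-up |
| Block et al. (2022, 2024) | Gaussian processes | One distance at a time, through global width |
| **Theorems 3.4 and 3.6** | Arbitrary class and penalty | All distances, exact law, sharp bound |
| *Panel B. Random sampling* | | |
| Caponnetto and Rakhlin (2006) | Donsker classes | Near-minimisers merge asymptotically |
| Kur et al. (2023) | Convex classes, squared error | Finite-sample diameter bounds |
| **Theorem 5.1** | Arbitrary class, bounded loss | All distances, through the gap |

Panel A of Table 1 concerns randomly tilted objectives. The closest results are the anti-concentration lemmas of Block et al. They bound the probability of a near-minimiser at a prescribed distance and tolerance, using the expected supremum of the process and a lower bound on its variance. Inequality (2) is uniform over distances and needs no variance bound. It also replaces the expected supremum by degrees of freedom, which are never larger and can be finite for unbounded classes. Covariance degrees of freedom are treated by Efron (2004). Their excess over the expected trace of $J$ for discontinuous learners is studied by Tibshirani (2015) and Mikkelsen and Hansen (2018).

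Panel B concerns stability under sampling. Caponnetto and Rakhlin show that, over a bounded Donsker class, all models within $o(\sqrt N)$ of the minimum total loss merge in $L_2$. Their rates need further entropy and strong-approximation conditions. Kur et al. go beyond Donsker classes by using convexity. Stability implies generalisation (Bousquet and Elisseeff, 2002), and for minimisers there is a converse for the loss at the deleted point (Mukherjee et al., 2006). Section 5 gives a converse for the test distribution and for groups. Accuracy guarantees for influence, such as those of Giordano et al. (2019) and Koh et al. (2019), assume a lower bound on the Hessian, which Section 6 proves.

The tools are classical. Measuring a contact set by the area formula is the Alexandrov–Bakelman–Pucci method, here in the sliding-paraboloid form of Savin (2007). The Gaussian density in Theorem 3.4 is that of Ramer (1974). The use of an ergodic theorem to obtain a dimension-free maximal inequality follows Stein and Strömberg (1983). To our knowledge, the law of $\kappa$, the bound (2) and Theorem 5.1 are new.

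## 3 The growth constant and its exact law

**Setup.** Fix inputs $x_1,\dots,x_N$. The learner minimises

$$
\mathcal L(f;y)=\sum_{j=1}^N\ell(f(x_j),y_j)+R(f)
$$

over a class $\mathcal F$, with a canonical-link loss $\ell(v,y)=h(v)-yv+g(y)$. For $v\in\mathbb R^N$, put

$$
V(v):=\sum_j h(v_j)+\inf\{R(f): f\in\mathcal F,\ f(x_j)=v_j\text{ for all }j\},
$$

with $\inf\emptyset=\infty$. Training then amounts to minimising $V(v)-\langle y,v\rangle$.

Call a function $V:\mathbb R^N\to(-\infty,\infty]$ *regular* if it is lower semicontinuous, finite somewhere, and at least $a\|v\|^2-b$ for some $a>0$ and $b$. Regularity is the only assumption on the learner in this section. For squared error, it holds for any continuous network with weight decay, and for any closed set of output vectors without a penalty. For other losses, continuity and a compact parameter set suffice.

For regular $V$, minimisers exist and grow at most linearly in $y$. Let $F(y)$ be one of them. It is a subgradient of the finite convex function

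$$
\Phi(y):=\sup_v\{\langle y,v\rangle-V(v)\}.
$$

By Alexandrov's theorem (Rockafellar and Wets, 1998, Theorem 13.51), at almost every $y$ the function $\Phi$ has a second-order expansion and its gradient has the corresponding first-order expansion. There the minimiser is unique, and $J:=\nabla^2\Phi\succeq0$ is the target-response Jacobian at the training inputs.

The targets are $y=\mu+\sigma z$, with $z\sim\mathcal N(0,I_N)$, $\sigma>0$ and arbitrary $\mu\in\mathbb R^N$. The model need not be well specified.

**Definition 3.1 (Growth constant).** $\kappa=\kappa(y)$ is the largest $\alpha\in[0,\infty]$ such that

$$
V(v)-\langle y,v\rangle\;\ge\;-\Phi(y)+\tfrac\alpha2\|v-F(y)\|^2\qquad\text{for all }v.
$$

It is zero if the minimiser is not unique.

**Definition 3.2 (Degrees of freedom).** For $s>0$,

$$
\mathrm{df}(s):=\frac1s\,\mathbb E\langle z,F(\mu+sz)\rangle,\qquad \mathrm{df}^\star:=\sup_{s\ge\sigma}\mathrm{df}(s).
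$$

If $F$ is Lipschitz, Stein's lemma gives $\mathrm{df}(\sigma)=\mathbb E\operatorname{tr}J$. In general, $\mathrm{df}$ also counts the jumps of $F$. If the attainable outputs have Gaussian width $w:=\mathbb E\sup_{V(v)<\infty}\langle z,v\rangle$, then $\mathrm{df}^\star\le w/\sigma$.

For $\alpha>0$ and a fixed centre $c\in\mathbb R^N$, define the *companion objective*

$$
V_\alpha(v):=V(v)-\tfrac\alpha2\|v-c\|^2 .
$$

When it is regular, write $\Phi_\alpha$, $F_\alpha$ and $J_\alpha$ for the associated objects. For squared error with $c=\mu$ and $\alpha<1$, the companion is the original learner with all sample weights equal to $1-\alpha$ and the noise divided by $1-\alpha$.

**Lemma 3.3 (Cancellation).** *Let $V(\hat v)<\infty$ and $y=y'+\alpha(\hat v-c)$. For every $v$,*

$$
V(v)-V(\hat v)-\langle y,v-\hat v\rangle-\tfrac\alpha2\|v-\hat v\|^2
=V_\alpha(v)-V_\alpha(\hat v)-\langle y',v-\hat v\rangle. \tag{3}
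$$

*Hence $\hat v$ minimises $V_\alpha-\langle y',\cdot\rangle$ if and only if $F(y)=\hat v$ and $\kappa(y)\ge\alpha$.*

*Proof.* Substitute $\|v-c\|^2-\|\hat v-c\|^2=\|v-\hat v\|^2+2\langle\hat v-c,v-\hat v\rangle$. ∎

For squared error and $\alpha<1$, the lemma gives a test that costs one refit. Set all weights to $1-\alpha$ and the targets to $F(y)+r/(1-\alpha)$, where $r=y-F(y)$. The old fit remains globally optimal exactly when $\kappa\ge\alpha$. These are the two changes that cancel to first order under $\mathcal I=J\operatorname{diag}(r)$.

**Theorem 3.4 (Exact law).** *Suppose $V_\alpha$ is regular. Put $e:=F_\alpha(\mu+\sigma z)-c$ and*

$$
\Lambda_\alpha:=\det\bigl(I+\alpha J_\alpha(\mu+\sigma z)\bigr)\,
\exp\Bigl(-\frac\alpha\sigma\langle z,e\rangle-\frac{\alpha^2}{2\sigma^2}\|e\|^2\Bigr).
$$

*Then*

$$
\mathbb P(\kappa>\alpha)\;\le\;\mathbb E\Lambda_\alpha\;\le\;\mathbb P(\kappa\ge\alpha). \tag{4}
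$$

*In particular, both inequalities are equalities for all but countably many such $\alpha$.*

*Proof. Step 1 (Lipschitz pieces).* For integers $m\ge1$, let $A_m$ be the closed set of $y'$ such that

$$
\Phi_\alpha(y'+u)+\Phi_\alpha(y'-u)-2\Phi_\alpha(y')\le m\|u\|^2\qquad\text{for all }u,
$$

and let $A:=\bigcup_mA_m$. Where $\Phi_\alpha$ has a second-order expansion, such an inequality holds for small $u$. Regularity bounds $\Phi_\alpha$ above by a quadratic, so the inequality extends to all $u$ after increasing $m$. Thus $A$ has full measure.

If $y'\in A_m$, convexity implies that $\Phi_\alpha$ is differentiable at $y'$, with gradient $F_\alpha(y')$, and that

$$
0\le\psi(u):=\Phi_\alpha(y'+u)-\Phi_\alpha(y')-\langle F_\alpha(y'),u\rangle\le m\|u\|^2.
$$

A subgradient $p$ of $\psi$ at $u\ne0$ satisfies $\langle p,u'\rangle\le\psi(u+u')\le4m\|u\|^2$ whenever $\|u'\|=\|u\|$. So $\|p\|\le4m\|u\|$, and $F_\alpha$ is Lipschitz on $A_m$.

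*Step 2 (the image).* Define $T(y'):=y'+\alpha(F_\alpha(y')-c)$ on $A$. The gradient $F_\alpha$ is monotone, so $T$ is injective. By Lemma 3.3, $T(A)\subseteq\{\kappa\ge\alpha\}$.

Conversely, suppose $\kappa(y)\ge\alpha+\beta$ with $\beta>0$. Put $\hat v=F(y)$ and $y'=y-\alpha(\hat v-c)$. The right side of (3) is then at least $\frac\beta2\|v-\hat v\|^2$, so

$$
\Phi_\alpha(y'+u)\le\Phi_\alpha(y')+\langle\hat v,u\rangle+\frac{\|u\|^2}{2\beta}\qquad\text{for all }u.
$$

Therefore $y'\in A$, $F_\alpha(y')=\hat v$ and $y=T(y')$. We have shown

$$
\{\kappa>\alpha\}\subseteq T(A)\subseteq\{\kappa\ge\alpha\}.
$$

*Step 3 (change of variables).* Let $\phi$ be the density of $\mathcal N(\mu,\sigma^2I)$. A Lipschitz extension of $T|_{A_m}$ has derivative $I+\alpha J_\alpha$ at almost every point of $A_m$, because two derivatives of the same restricted map agree at a density point. The area formula (Evans and Gariepy, 2015, Section 3.3) and injectivity give

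$$
\int_{T(A_m)}\phi=\int_{A_m}\phi(T(y'))\det\bigl(I+\alpha J_\alpha(y')\bigr)\,dy'.
$$

At $y'=\mu+\sigma z$, the last integrand is $\phi(y')\Lambda_\alpha$. Let $m\to\infty$ and use Step 2. ∎

**Corollary 3.5 (The part of the response that $J$ misses).** *Under the conditions of Theorem 3.4, let $d_\alpha:=\mathbb E\langle z,e\rangle/\sigma$ be the companion's degrees of freedom. Then*

$$
\mathbb P(\kappa<\alpha)\le\alpha d_\alpha+\frac{\alpha^2}{2\sigma^2}\mathbb E\|e\|^2. \tag{5}
$$

*If $\mathbb E\|J_\alpha\|_F^2<\infty$, then also*

$$
\mathbb P(\kappa<\alpha)\le\alpha\bigl(d_\alpha-\mathbb E\operatorname{tr}J_\alpha\bigr)
+\frac{\alpha^2}2\,\mathbb E\Bigl[\|J_\alpha\|_F^2+\frac{\|e\|^2}{\sigma^2}\Bigr]. \tag{6}
$$

*Proof.* By (4), $\mathbb P(\kappa<\alpha)\le\mathbb E[1-\Lambda_\alpha]\le-\mathbb E\log\Lambda_\alpha$. The eigenvalues $t$ of $\alpha J_\alpha$ are nonnegative. Use $\log(1+t)\ge0$ for (5), and $\log(1+t)\ge t-t^2/2$ for (6). ∎

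In (6), only the degrees of freedom that the Jacobian fails to see enter at first order in $\alpha$. The next theorem removes the companion and bounds $\kappa$ through the original learner alone.

**Theorem 3.6 (Curvature bound).** *For every regular $V$, every $\mu$, and all $\sigma,\alpha>0$,*

$$
\mathbb P(\kappa<\alpha)\le30\,\alpha\,\mathrm{df}^\star.
$$

*Proof. Step 1 (normalise).* Translate $v$ by $F(\mu)$, absorb $\langle\mu,v\rangle$ and a constant into $V$, and divide $v$ and $y$ by $\sigma$ and $V$ by $\sigma^2$. Neither $\kappa$ nor $\mathrm{df}^\star$ changes. We may thus assume

$$
\mu=0,\qquad\sigma=1,\qquad V\ge0=V(0),\qquad\Phi\ge0=\Phi(0).
$$

Assume $\mathrm{df}^\star<\infty$ and fix $D>\mathrm{df}^\star$. It suffices to prove the bound with $D$ in place of $\mathrm{df}^\star$. That bound is trivial unless $\alpha D\le1/28$, which we assume. Since $\Phi(y)\le\langle y,F(y)\rangle$,

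$$
\mathbb E\Phi(sz)\le s^2D\qquad\text{for }s\ge1. \tag{7}
$$

*Step 2 (coarse growth).* Let $u$ be a unit vector and $s\ge1$. The function $\Phi$ is nonnegative and nondecreasing along rays. Jensen's inequality, conditionally on $\langle z,u\rangle$, gives

$$
s^2D\ge\mathbb E\Phi(s\langle z,u\rangle u)\ge\mathbb P(\langle z,u\rangle\ge1)\,\Phi(su)\ge\Phi(su)/7.
$$

Thus $\Phi(y)\le7D(1+\|y\|^2)$ for all $y$. Taking $y=v/(14D)$ in $V(v)\ge\langle y,v\rangle-\Phi(y)$ yields

$$
\tfrac12\|v\|^2\le14D\,V(v)+98D^2. \tag{8}
$$

*Step 3 (the companion).* Take $c=0$. By (8) and $\alpha D\le1/28$,

$$
V_\alpha\ge\tfrac12V-\tfrac72D,\qquad\text{and hence}\qquad\Phi_\alpha(y)\le\tfrac12\Phi(2y)+\tfrac72D. \tag{9}
$$

In particular, $V_\alpha$ is regular. Also $\Phi_\alpha\ge0$, because $V_\alpha(0)=0$. Using $e=F_\alpha(z)$ as a candidate at the targets $2z$ gives

$$
\langle z,e\rangle\le\Phi_\alpha(2z)-\Phi_\alpha(z)\le\tfrac12\Phi(4z)+\tfrac72D.
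$$

By (7), $d_\alpha\le\frac{23}2D$. Next, $\Phi_\alpha(z)\ge0$ means $V_\alpha(e)\le\langle z,e\rangle$. So (9) gives $\mathbb EV(e)\le2d_\alpha+7D\le30D$, and (8) gives $\frac12\mathbb E\|e\|^2\le518D^2$.

*Step 4 (combine).* By (5),

$$
\mathbb P(\kappa<\alpha)\le\tfrac{23}2\alpha D+518\alpha^2D^2\le\Bigl(\tfrac{23}2+\tfrac{518}{28}\Bigr)\alpha D=30\,\alpha D.\qquad∎
$$

**Proposition 3.7 (A universal exponential law).** *Use squared error, no penalty and $\mu=0$. Let the attainable outputs be any subset of $\{-1,1\}^N$ with Gaussian width $w>0$. Then $\mathrm{df}^\star=w/\sigma$, and for all $x>0$,*

$$
\exp\Bigl(-x-\frac{x^2N}{2w^2}\Bigr)\le\mathbb P(\kappa\cdot\mathrm{df}^\star\ge x)\le e^{-x}.
$$

*Proof.* Take $c=0$. Both $V$ and $V_\alpha$ are constant on the finite set of outputs. Hence $J_\alpha=0$ almost everywhere and $\langle z,e\rangle=M:=\max_v\langle z,v\rangle$. Likewise $\mathrm{df}(s)=w/s$.

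With $t=\alpha/\sigma$, we have $\mathbb E\Lambda_\alpha=e^{-t^2N/2}\,\mathbb Ee^{-tM}$. This is continuous in $\alpha$, so by (4) it equals $\mathbb P(\kappa\ge\alpha)$. Jensen's inequality gives $\mathbb Ee^{-tM}\ge e^{-tw}$. Since $M$ is $\sqrt N$-Lipschitz, Gaussian concentration gives $\mathbb Ee^{-tM}\le e^{-tw+t^2N/2}$ (Boucheron et al., 2013, Theorem 5.5). Put $t=x/w$. ∎

Both the scale $1/\mathrm{df}^\star$ and the linear dependence on the failure probability are therefore optimal. When $w\gg\sqrt N$, the limiting law does not depend on the structure of the class.

**Remark 3.8 (Higher noise levels).** $\mathrm{df}^\star$ cannot be replaced by $\mathrm{df}(\sigma)$. Take squared error, $N=\sigma=1$, outputs $\{0,t^2\}$ and $\mu=t^2/2-t$. Then $\mathrm{df}(1)=t^2e^{-t^2/2}/\sqrt{2\pi}$ and $\kappa=2|z-t|/t^2$. Both tend to zero as $t\to\infty$.

## 4 Implications for refits

The growth constant belongs to the original fit. A bound on it therefore covers changes chosen after seeing the data.

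**Corollary 4.1 (All changes at once).** *With probability at least $1-\delta$, the following hold simultaneously.*

1. *$0\preceq J\preceq(30\,\mathrm{df}^\star/\delta)\,I$.*
2. *For every target change $\Delta y$ and every global refit,*
$$
\|F(y+\Delta y)-F(y)\|\le\frac{60\,\mathrm{df}^\star}\delta\,\|\Delta y\|.
$$
3. *Let $b$ bound the range of each $\ell(f(x_j),y_j)$ over $f\in\mathcal F$. After deleting any $k$ points, the outputs $v'$ of any global refit at the $N$ original inputs satisfy*
$$
\frac1N\|v'-F(y)\|^2\le\frac{60\,b}\delta\cdot\frac{k\,\mathrm{df}^\star}N.
$$

*Proof.* Work on the event $\kappa\ge\delta/(30\,\mathrm{df}^\star)$. Definition 3.1 gives

$$
\Phi(y+u)\le\Phi(y)+\langle F(y),u\rangle+\|u\|^2/(2\kappa),
$$

which proves the first claim. A refit $v'$ after a target change has excess at most $\langle\Delta y,v'-F(y)\rangle$ in the original objective. A refit after $k$ deletions has excess at most $kb$. In both cases the excess is at least $\frac\kappa2\|v'-F(y)\|^2$. ∎

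The corollary applies to unbounded classes, whose Gaussian width is infinite.

**Corollary 4.2 (Best subset selection).** *Consider least squares on at most $q$ of $p$ features, with $1\le q\le p$, any design matrix, and $\mu$ in the model. With probability at least $1-\delta$,*

$$
\kappa\ge\frac\delta{420\,q\log(\mathrm ep/q)}.
$$

*Proof.* At noise level $s$, the error $u=F(\mu+sz)-\mu$ satisfies $\|u\|^2\le2s\langle z,u\rangle$. It lies in one of $\binom pq$ fixed subspaces, each spanned by $\mu$ and $q$ columns. Let $Q$ be the largest squared norm of the projection of $z$ on these subspaces. Then $\|u\|\le2s\sqrt Q$ and $\langle z,u\rangle\le2sQ$.

The chi-square moment generating function gives $\mathbb Ee^{Q/4}\le\binom pq2^{(q+1)/2}$. By Jensen's inequality, $\mathbb EQ\le7q\log(\mathrm ep/q)$. Thus $\mathrm{df}^\star\le14q\log(\mathrm ep/q)$, and Theorem 3.6 applies. ∎

## 5 Arbitrary losses and the test distribution

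Discrete labels allow exact ties, so (1) can fail for every $\kappa>0$. A version of it survives once the excess is allowed an additive slack of one training loss.

**Setup.** Let $\omega=(\omega_1,\dots,\omega_N)$ be i.i.d. examples from any distribution $\nu$. Each model $f$ has a loss function $\ell_f$ with values in $[0,1]$. Let $\hat f$ minimise $\mathcal L_\omega(f)=\sum_j\ell_f(\omega_j)+R(f)$, where $R$ does not depend on the sample. We assume that minimisers exist and that the random quantities below are measurable. Write

$$
\operatorname{gap}(f):=\mathbb E_\nu\ell_f-\frac1N\sum_j\ell_f(\omega_j),\qquad
\gamma:=\mathbb E\bigl[\operatorname{gap}(\hat f)_+\bigr].
$$

**Theorem 5.1 (Growth from sampling alone).** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\operatorname{Var}_\nu(\ell_f-\ell_{\hat f})\le416\Bigl(\frac{6\gamma}\delta+\operatorname{gap}(f)_++\frac1{\sqrt N}\Bigr)
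\bigl(\mathcal L_\omega(f)-\mathcal L_\omega(\hat f)+1\bigr). \tag{10}
$$

Here $N\gamma$ plays the role of the degrees of freedom, and no complexity measure of the class appears. If the learner generalises, a near-minimiser must either resemble it or overfit.

*Proof. Step 1 (a maximal inequality).* Put $Z(\omega):=-\min_f\mathcal L_\omega(f)$, a bounded function. Let $\Pi$ be the Markov operator that replaces one uniformly chosen example by a fresh draw. It preserves $\nu^N$. Using $\hat f$ as a candidate after the replacement gives

$$
u:=\Pi Z-Z\ge-\operatorname{gap}(\hat f).
$$

Since $\mathbb Eu=0$, we have $\mathbb Eu_+=\mathbb Eu_-\le\gamma$.

Hopf's maximal ergodic theorem (Garsia, 1965) states that, for a Markov operator preserving a probability measure, an integrable $u$ and $a>0$,

$$
\mathbb P\Bigl(\sup_{m\ge1}\frac1m\sum_{i<m}\Pi^iu>a\Bigr)\le\frac{\mathbb Eu_+}a.
$$

Here the sum telescopes. Take $a=2\gamma/\delta$, and apply Markov's inequality to $\operatorname{gap}(\hat f)_+$ as well. With probability at least $1-\delta$,

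$$
\operatorname{gap}(\hat f)\le a\qquad\text{and}\qquad\Pi^mZ-Z\le ma\quad\text{for all }m\ge1. \tag{11}
$$

If $\gamma=0$, then (11) holds almost surely with $a=0$.

*Step 2 (the gain from a competitor).* Fix a sample satisfying (11), a model $f$ and an integer $1\le m\le N$. Put

$$
s:=\mathcal L_\omega(f)-\mathcal L_\omega(\hat f),\qquad
\rho^2:=\operatorname{Var}_\nu(\ell_f-\ell_{\hat f}),\qquad
b:=3a+\operatorname{gap}(f)_++N^{-1/2}.
$$

After $m$ steps of the chain, a random set $U$ of indices carries fresh independent examples $\omega'_j$. Every index is equally likely to lie in $U$. Moreover $|U|\le m$ and $\mathbb E|U|=N(1-(1-1/N)^m)\ge m/2$.

The objective of $f$ falls by $Y_f:=\sum_{j\in U}(\ell_f(\omega_j)-\ell_f(\omega_j'))$, which has mean $-\mathbb E|U|\operatorname{gap}(f)$. The refit can choose the better of $f$ and $\hat f$, so

$$
ma\ge\mathbb E\max(Y_{\hat f},Y_f-s)
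=\tfrac12\bigl(\mathbb EY_{\hat f}+\mathbb EY_f-s\bigr)+\tfrac12\mathbb E|Y_f-Y_{\hat f}-s|.
$$

It follows that

$$
\mathbb E|Y_f-Y_{\hat f}-s|\le s+mb. \tag{12}
$$

*Step 3 (a lower bound on the fluctuation).* Condition on $U$ and let $n=|U|$. The variable in (12) is a constant plus a sum $X$ of $n$ independent centred terms. Each term has variance $\rho^2$ and absolute value at most 2. Hence $\mathbb EX^2=n\rho^2$ and $\mathbb EX^4\le3n^2\rho^4+4n\rho^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ gives

$$
\mathbb E|X|\ge\frac{n\rho^2}{\sqrt{3m\rho^2+4}}.
$$

For any constant $c$, we have $\mathbb E|X+c|\ge\frac12\mathbb E|X|$, because $|c|\le\mathbb E|X+c|$. Averaging over $U$ and using (12),

$$
\frac{m\rho^2}{4\sqrt{3m\rho^2+4}}\le s+mb.
$$

Solving this quadratic inequality gives

$$
m\rho^2\le48(s+mb)^2+8(s+mb). \tag{13}
$$

*Step 4 (choose the scale).* If $b(s+1)\ge1$, then (10) follows from $\rho^2\le1$. Otherwise $1<(s+1)/b<b^{-2}\le N$, and we may take $m=\lfloor(s+1)/b\rfloor$. This choice has $m\ge(s+1)/(2b)$ and $s+mb\le2(s+1)$. By (13),

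$$
\rho^2\le384\,b(s+1)+32\,b\le416\,b(s+1).\qquad∎
$$

**Corollary 5.2 (Generalisation implies group stability).** *There is a universal constant $C$ with the following properties, for $1\le k\le N$.*

1. *Let $\bar\gamma=\gamma+N^{-1/2}$, and let $f'$ be the refit after resampling a uniformly random set of $k$ examples. With probability at least $1-\delta$,*
$$
\operatorname{Var}_\nu(\ell_{f'}-\ell_{\hat f})\le C(k\bar\gamma^2+\bar\gamma)/\delta^2.
$$
2. *Let $W=\mathbb E\sup_f|\operatorname{gap}(f)|+N^{-1/2}$. With probability at least $1-\delta$, every global refit $f'$ after at most $k$ arbitrary deletions, insertions or replacements satisfies*
$$
\operatorname{Var}_\nu(\ell_{f'}-\ell_{\hat f})\le CkW/\delta.
$$

*Proof.* For the first claim, let $\omega'$ be the new sample, $U$ the resampled set and $g'$ the gap of $f'$ on $\omega'$. Put

$$
X:=\mathcal L_\omega(f')-\mathcal L_{\omega'}(f')=\sum_{j\in U}\bigl(\ell_{f'}(\omega_j)-\ell_{f'}(\omega_j')\bigr).
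$$

Given $\omega'$, the set $U$ is uniform and the discarded examples are independent draws from $\nu$. So $X$ has conditional mean $kg'$ and conditional variance at most $k/2$.

The two minimum values have the same law, so $\mathbb E[\mathcal L_\omega(f')-\mathcal L_\omega(\hat f)]=\mathbb EX\le k\gamma$. Also $\operatorname{gap}(f')=g'-X/N$, so $\mathbb E\operatorname{gap}(f')_+\le\bar\gamma$. Apply Markov's inequality to these two quantities, and apply (10), each with failure probability $\delta/3$.

For the second claim, every such refit has excess at most $2k$. Apply Markov's inequality to $\sup_f|\operatorname{gap}(f)|$, and use (10) with $\gamma\le W$. ∎

Without a penalty, a model with excess $s$ has $|\mathbb E_\nu(\ell_f-\ell_{\hat f})|\le s/N+2\sup_f|\operatorname{gap}(f)|$. By (10), the models with excess at most $s$ therefore have squared $L_2(\nu)$ diameter $O_{\mathbb P}((s+1)W)$ in loss. A bounded Donsker class has $W=O(N^{-1/2})$, which recovers the $o(\sqrt N)$ theorem of Caponnetto and Rakhlin with a rate. For every Glivenko–Cantelli class, the diameter vanishes at any tolerance $o(1/W)$.

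Neither exponent in Corollary 5.2 can be improved in general. Take the two constant classifiers, the 0–1 loss and fair-coin labels, so that $\bar\gamma$ and $W$ have order $N^{-1/2}$. With constant probability the fit switches after $O(\sqrt N)$ chosen deletions, or after resampling all $N$ examples.

## 6 Application: Accuracy of $J$ and influence for smooth networks

Theorem 3.6 also applies in parameter space. Fix any dataset, and train a network with parameters $\theta\in\mathbb R^P$ on the normalised objective

$$
\bar{\mathcal L}(\theta)=\frac1N\sum_j\ell_j(\theta)+\frac\lambda2\|\theta-\theta_0\|^2,\qquad\theta_0\sim\mathcal N(0,\tau^2I_P).
$$

Here $\ell_j(\theta)=\ell(f_\theta(x_j),y_j)\ge0$ is a canonical-link loss. The losses, the outputs and the evaluation predictions $q_i(\theta)$ are three times continuously differentiable. The penalty is weight decay towards a random initialisation, as in Pearce et al. (2020). With $L_0$ the mean loss at $\theta=0$, put

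$$
\kappa_0:=\frac{\lambda\delta}{30\bigl(2P+\sqrt{2PL_0/\lambda}\,/\tau\bigr)}.
$$

**Theorem 6.1 (Accuracy against global refits).** *With probability at least $1-\delta$ over $\theta_0$, the global minimiser $\theta^\star$ is unique, its Hessian satisfies $H\succeq\kappa_0I$, and the following holds for all target changes $\Delta y$ and all predictions $q_i$.*

*Let $\theta'$ be a global refit with the same $\theta_0$. Suppose that, on a ball containing $\theta^\star$ and $\theta'$, the constant $\Gamma\ge\kappa_0$ bounds the operator norms of the first three derivatives of $q_i$, of each $f_\theta(x_j)$ and of each $\ell_j$. Then*

$$
\bigl|q_i(\theta')-q_i(\theta^\star)-(J\Delta y)_i\bigr|\le\frac{6\Gamma^4}{\kappa_0^3}\Bigl(\frac{\|\Delta y\|_1}N\Bigr)^2,
$$

*where $J$ is now taken at the evaluation predictions. The same bound holds for influence, with $\mathcal I\Delta w$ and $\|\Delta w\|_1$ for a weight change $\Delta w$. This includes deleting any group.*

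*Proof. Step 1 (growth).* Up to a constant, $\bar{\mathcal L}/\lambda=V(\theta)-\langle\theta_0,\theta\rangle$, with the regular function

$$
V(\theta)=\tfrac12\|\theta\|^2+\frac1{\lambda N}\sum_j\ell_j(\theta).
$$

Comparing the minimiser with $\theta=0$ gives $\|\theta^\star-\theta_0\|^2\le\|\theta_0\|^2+2L_0/\lambda$. Hence $\|\theta^\star\|\le2\|\theta_0\|+\sqrt{2L_0/\lambda}$. With $\theta_0$ in the role of the targets, Cauchy–Schwarz gives

$$
\mathrm{df}(s)\le2P+\sqrt{2PL_0/\lambda}\,/s.
$$

By Theorem 3.6, with probability at least $1-\delta$,

$$
\bar{\mathcal L}(\theta)-\bar{\mathcal L}(\theta^\star)\ge\tfrac{\kappa_0}2\|\theta-\theta^\star\|^2\qquad\text{for all }\theta. \tag{14}
$$

This proves uniqueness and the Hessian bound.

*Step 2 (the refit stays close).* Up to a constant, a target change adds $u(\theta)=-\frac1N\sum_j\Delta y_jf_\theta(x_j)$ to the objective. A weight change adds $u(\theta)=\frac1N\sum_j\Delta w_j\ell_j(\theta)$. Let $\epsilon$ be the $\ell_1$ norm of the change divided by $N$. On the ball, $\nabla u$ and $\nabla^2u$ have norm at most $\Gamma\epsilon$.

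With $d=\|\theta'-\theta^\star\|$, optimality of $\theta'$ and (14) give $\frac{\kappa_0}2d^2\le\Gamma\epsilon d$. Thus $d\le2\Gamma\epsilon/\kappa_0$.

*Step 3 (linearise).* Expanding $\nabla\bar{\mathcal L}(\theta')+\nabla u(\theta')=0$ about $\theta^\star$ gives

$$
\|H(\theta'-\theta^\star)+\nabla u(\theta^\star)\|\le\tfrac12\Gamma d^2+\Gamma\epsilon d.
$$

By implicit differentiation, the shift predicted by $J$ or influence is $-\nabla q_i(\theta^\star)^\top H^{-1}\nabla u(\theta^\star)$. Its error is therefore at most

$$
\frac\Gamma{\kappa_0}\Bigl(\frac{\Gamma d^2}2+\Gamma\epsilon d\Bigr)+\frac{\Gamma d^2}2
\le\Bigl(\frac{2\Gamma^4}{\kappa_0^3}+\frac{4\Gamma^3}{\kappa_0^2}\Bigr)\epsilon^2
\le\frac{6\Gamma^4}{\kappa_0^3}\epsilon^2.\qquad∎
$$

The ball can be chosen before refitting. Suppose the losses and weights stay nonnegative, and $\bar\ell$ bounds the data term at $\theta_0$ before and after the change. Then both minimisers lie within $\sqrt{2\bar\ell/\lambda}$ of $\theta_0$.

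## 7 Limitations

The results concern global minimisers. They constrain an approximate minimiser through its excess objective, but say nothing about a poor local minimum found by gradient descent. For convex learners with squared error, $\kappa\ge1$ already holds, so the gain is for nonconvex learners.

Section 3 needs Gaussian target noise, whether natural or added, and controls outputs at the training inputs. For penalised learners, $\mathrm{df}^\star$ can greatly exceed $\mathrm{df}(\sigma)$, and Corollary 3.5 can then be the better bound. Section 5 needs no noise model, but controls losses in mean square rather than at each test point.

Theorem 6.1 needs smoothness and a random anchor. With ordinary weight decay, permuting hidden units already produces several global minimisers. Its worst-case constants are too large to explain the numerical accuracy reported by Geertsema and Geertsema.
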